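# Barycentric Spanners with a Nearly Linear Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycentric spanners are a standard way to explore a large action set that is accessible only through a linear optimization oracle. In dimension $d$, the algorithm of Awerbuch and Kleinberg computes a constant-approximate spanner with $O(d^2\log d)$ oracle calls. We show that $O(d\log^2 d)$ expected calls suffice for every compact convex set, which is optimal up to the logarithmic factors. For an arbitrary compact set, $O(\varepsilon^{-2}d\log^2 d)$ expected calls give a distribution on $d$ actions with the standard exploration guarantees of an exact spanner, up to a factor $1+O(\varepsilon)$. We also compute a $C$-approximate spanner of an arbitrary compact set, for any $C\ge2$, with $\tilde O(d+d^2/C^2)$ expected calls.

## 1 Introduction

Many learning problems have too many actions to try each one. A router chooses among exponentially many paths, and a reinforcement learning agent chooses among exponentially many policies. Learning remains possible when each action has a feature vector in $\mathbb R^d$ and rewards are linear in the features. The rewards of $d$ independent actions then determine all the others. These actions must be chosen carefully, since extrapolating from a poor basis amplifies noise.

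Barycentric spanners control this amplification. Let $X\subseteq\mathbb R^d$ be a compact set that spans $\mathbb R^d$. Points $b_1,\dots,b_d\in X$ form a *$C$-approximate barycentric spanner* if every $x\in X$ can be written as $\sum_i c_ib_i$ with all $|c_i|\le C$. Since $X$ is large, it is usually accessed through an oracle that maximizes linear functions over it. For paths in an acyclic graph, an oracle call is a shortest path computation.

Awerbuch and Kleinberg [1] introduced these spanners to online learning and computed them with $O(d^2\log_C d)$ calls. Spanners have since been used in linear bandits [5], contextual bandits with large action spaces [11], and low-rank MDPs [9]. In the contextual setting, a new spanner is needed for every context, so the cost is paid in every round. Volumetric spanners [7, 3] have stronger guarantees, but these constructions use an explicit list of the actions or log-concave sampling. To our knowledge, no subquadratic bound was known for barycentric spanners in the oracle model, even for convex sets.

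The algorithm of [1] is a local search that increases the determinant of the basis by swapping one point at a time. It makes $O(d\log_C d)$ swaps. Each swap can spoil any of the $d$ positions in the basis, so it may examine all of them before finding the next swap.

### 1.1 Our contribution

We determine the oracle complexity of constant-approximate barycentric spanners of convex sets up to logarithmic factors. We also obtain nearly linear bounds for general sets. Our algorithms are randomized and always return a correct answer. The table lists their expected numbers of calls.

| Set | Output | Coefficient bound | Oracle calls | Reference |
|---|---|---|---|---|
| compact | $d$ points | $C$ | $O(d^2\log_C d)$ | [1] |
| convex | $d$ points | $30$ | $O(d\log^2d)$ | Theorem 3.4 |
| compact | $(1+\varepsilon)d$ points, with repetitions | $1+\varepsilon$ | $O(\varepsilon^{-2}d\log^2d)$ | Corollary 4.1 |
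| compact | $d$ points | $C\ge2$ | $\tilde O(d+d^2/C^2)$ | Theorem 3.2 |
| convex | $d$ points | any | $\Omega(d)$ | Proposition 3.5 |

The main step is a way to repair an almost correct basis without further oracle calls. We stop the local search when the *total* violation is small, although individual positions may still have coefficients of order $d$. We then spread each large coefficient over many positions using fixed convex combinations.

The initial basis and the determinant potential are from [2, 1]. Making sampled swaps, selecting a random iterate and testing an aggregate optimality condition is a technique of Tukan, Mualem and Feldman [10] for submodular maximization. Sampling at geometrically spaced rates is standard in streaming algorithms [8]. The proof of Theorem 3.2 also uses a leave-one-out leverage argument as in [4] and derandomized volume sampling as in [6].

**Remark.** Two cases remain open. We do not obtain a subquadratic bound for exactly $d$ points of a non-convex set with constant $C$. We also do not obtain one for exactly $d$ points of a convex set with $C$ close to $1$. Neither is needed for the exploration guarantees of Section 4.

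## 2 Preliminaries

We assume $d\ge2$ and exact real arithmetic. The notation $\tilde O$ hides powers of $\log d$. Given $q\in\mathbb R^d$, the oracle returns a point of $X$ maximizing $\langle q,x\rangle$. Define the norm
$$h(q)=\max_{x\in X}|\langle q,x\rangle|.$$
A *probe* in direction $q$ calls the oracle on $q$ and $-q$ and returns a point attaining $h(q)$.

A *basis* is a linearly independent tuple $B=(b_1,\dots,b_d)$ of points of $X$. We denote its dual basis by $u_1,\dots,u_d$, so that $x=\sum_i\langle u_i,x\rangle b_i$. The *load* of position $i$ is $w_i=h(u_i)\ge1$. Thus $B$ is a $C$-approximate spanner exactly when all loads are at most $C$.

Given $\varepsilon\in(0,1]$, a position is *heavy* if $w_i>1+\varepsilon$, and *light* otherwise. For $p\in\{1,2\}$, let
$$\mathrm{ex}_p(B)=\sum_{i\text{ heavy}}w_i^p .$$

Replacing the points in positions $I$ by $x_1,\dots,x_{|I|}$ multiplies $|\det B|$ by
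$$\big|\det(\langle u_i,x_t\rangle)_{i\in I,\;t\le|I|}\big|. \tag{1}$$

**Lemma 2.1** ([2, 1]). *With $d$ probes, one can find a basis $B_0$ such that every basis $B$ obeys $|\det B|\le d^{d/2}|\det B_0|$.*

*Proof.* For $i=1,\dots,d$, choose $q_i\ne0$ orthogonal to $b_1,\dots,b_{i-1}$, and obtain $b_i$ by probing $q_i$. Let $Q$ have rows $q_i/h(q_i)$. Then $QB_0$ is triangular with diagonal entries $\pm1$. All entries of $QB$ lie in $[-1,1]$, so Hadamard's inequality gives the claim. ∎

Finally, let $\Lambda=\lfloor\log_2d\rfloor+1$, and call $1,2,4,\dots,2^{\Lambda-1}$ the *scales*. A *random group* $(k,G)$ consists of a uniformly random scale $k$ and a uniformly random set $G\subseteq[d]$ of size $k$.

## 3 Method

Our main algorithm has three steps.

1. **Initial basis.** We compute the basis $B_0$ of Lemma 2.1.
2. **Sampled local search (Section 3.1).** We improve the basis until its heavy positions have total load at most a small multiple of $d$.
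3. **Load spreading (Section 3.2).** We mix each heavy position with a number of light positions proportional to its load.

Only the last step uses convexity. Section 3.3 combines the steps.

### 3.1 Sampled local search

**Theorem 3.1.** *There is an algorithm that, given $\varepsilon\in(0,1]$ and $E\in(0,d]$, returns a basis $B$ with $\mathrm{ex}_1(B)\le E$, together with its loads. Its expected number of oracle calls is*
$$O\!\left(\frac{d^2\log^2d}{\varepsilon E}\right).$$

The theorem is proved in Appendix A.1 using Algorithm 1.

> **Algorithm 1: Sampled Local Search$(\varepsilon,E)$**
>
> 1. Compute $B_0$, and set $N=\lceil 32d^2\Lambda\ln d/(\varepsilon E)\rceil$.
> 2. Set $B\leftarrow B_0$, and draw $T$ uniformly from $\{0,\dots,N-1\}$.
> 3. Perform the following *single step* $T$ times.
>    - Draw a random group $(k,G)$ and independent uniform signs $(\xi_i)_{i\in G}$.
>    - Probe $\sum_{i\in G}\xi_iu_i$ to obtain a point $x$.
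>    - If $|\langle u_i,x\rangle|>1+\varepsilon$ for some $i\in G$, replace one such $b_i$ by $x$ and update the dual basis.
> 4. Probe $u_1,\dots,u_d$. If $\mathrm{ex}_1(B)\le E$, return $B$ and its loads. Otherwise, go to line 2.

A position of load $w$ can trigger a swap from within a group of size about $w$. Such a group contains it with probability about $w/d$. The probability of progress therefore depends on the total heavy load, regardless of how that load is distributed.

Exchanging several points at once lets us use groups of size about $w^2$. This gives the next theorem, which is proved in Appendix A.2.

**Theorem 3.2.** *There is an algorithm that, given $\varepsilon\in(0,1]$ and $E\in(0,d]$, returns a basis $B$ with $\mathrm{ex}_2(B)\le E$, together with its loads, using $\tilde O(d^2/(\varepsilon E))$ expected calls. In particular, for every $C\ge2$, a $C$-approximate barycentric spanner of $X$ can be found with $\tilde O(d+d^2/C^2)$ expected calls.*

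### 3.2 Load spreading

The next lemma divides one large coefficient by $n$, while the other coefficients grow by only a constant factor.

**Lemma 3.3.** *Let $n=3^s$ with $s\ge1$. There is an explicit invertible $n\times n$ matrix $M$, with rows indexed by $0,\dots,n-1$, such that:*

1. *Every column is non-negative, sums to $1$, and has at most $s+2$ non-zero entries.*
2. *Every $a\in\mathbb R^n$ obeys*
$$\|M^{-1}a\|_\infty\le 25.1\max_{i\ge1}|a_i|+29.4\,\frac{|a_0|}{n}.$$

*Proof.* Index the columns by the leaves of a complete ternary tree of height $s$. Every internal node has a left, a middle and a right child.

Give the root the sign $+$. Left and right children inherit the sign of their parent, and middle children get the opposite sign. By induction on $s$, exactly $(n+1)/2$ leaves are positive.

The *core* of a leaf is the leaf itself. The core of an internal node is the union of the cores of its left and right children. Hence the core of a node of height $\ell$ consists of $2^\ell$ leaves, all with the sign of that node.

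**Construction.** We first define an unnormalized matrix $M'$. Row $0$ equals $1/4$ on the positive leaves and $0$ elsewhere. Every internal node whose children have height $\ell$ contributes the two rows
$$2^{-\ell/2}\,\mathbf 1_{\mathrm{core}(\text{left})\cup\mathrm{core}(\text{middle})}
\qquad\text{and}\qquad
2^{-\ell/2}\,\mathbf 1_{\mathrm{core}(\text{right})\cup\mathrm{core}(\text{middle})}.$$
There are $(n-1)/2$ internal nodes, so $M'$ is square. The weights decay as in the Haar basis. The middle children let us compare two averages without using negative entries.

**Column sums.** Let $R=\sum_{\ell\ge0}2^{-\ell/2}=2+\sqrt2$. Walk up from a leaf, and let $\rho$ be the height of the first node that is a middle child or the root. Apart from row $0$, the leaf appears in one row for each height $\ell<\rho$, in at most two rows for height $\rho$, and in no others. It appears in no row for height $\rho$ if that node is the root.

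Its column therefore has at most $s+2$ non-zero entries. Its sum is positive and at most
$$\tfrac14+\sum_{\ell<\rho}2^{-\ell/2}+2\cdot2^{-\rho/2}\le R+\tfrac14 .$$

**The inverse.** Suppose $M'c=a$, and put $\beta=\max_{i\ge1}|a_i|$. Let $t_j$ be $c_j$ multiplied by the sign of leaf $j$. For a node $\nu$, let $\tau_\nu$ be the average of $t_j$ over its core.

If the children of $\nu$ have height $\ell$, its two rows evaluate to
$$\pm2^{\ell/2}(\tau_{\rm left}-\tau_{\rm middle})
\qquad\text{and}\qquad
\pm2^{\ell/2}(\tau_{\rm right}-\tau_{\rm middle}).$$
Both differences thus have absolute value at most $\beta2^{-\ell/2}$. Since $\tau_\nu=(\tau_{\rm left}+\tau_{\rm right})/2$, the average at each of the three children is within $\beta2^{-\ell/2}$ of $\tau_\nu$. Summing along the path to the root gives
$$|t_j-\tau_{\rm root}|\le R\beta\qquad\text{for every leaf }j. \tag{2}$$

Row $0$ says that the average of $t_j$ over the positive leaves is $8a_0/(n+1)$. By (2), any two of the $t_j$ differ by at most $2R\beta$. Therefore
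$$\|c\|_\infty\le2R\beta+8|a_0|/n .$$
In particular, $M'$ is injective, and hence invertible.

Obtain $M$ by dividing each column of $M'$ by its sum. This multiplies each $c_j$ by at most $R+1/4$. The lemma follows from $2R(R+1/4)<25.1$ and $8(R+1/4)<29.4$. ∎

### 3.3 Constant-approximation guarantee

**Theorem 3.4 (Main result).** *There is an algorithm that computes a $30$-approximate barycentric spanner of $\operatorname{conv}X$ using $O(d\log^2d)$ oracle calls in expectation. Every output point is an explicit convex combination of at most $\log_3d+2$ points of $X$. In particular, if $X$ is convex, the output is a $30$-approximate barycentric spanner of $X$.*

> **Algorithm 2: Spanner of a convex set**
>
> 1. Run Algorithm 1 with $\varepsilon=1/10$ and $E=d/45$.
> 2. For each heavy position $i$, let $n_i$ be the smallest power of $3$ that is at least $15w_i$.
> 3. Form disjoint blocks, one for each heavy position $i$, consisting of $i$ and $n_i-1$ light positions.
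> 4. In each block, list the points as $b'_0,\dots,b'_{n_i-1}$, with the heavy point first. Replace them by the points $y_j=\sum_{t}M_{tj}b'_t$, where $M$ is the matrix of Lemma 3.3 of order $n_i$.
> 5. Return the resulting $d$ points.

*Proof.* Only line 1 calls the oracle, so Theorem 3.1 gives the bound on the number of calls. The blocks of line 3 exist because
$$\sum_{i\text{ heavy}}n_i\le45\,\mathrm{ex}_1(B)\le d .$$
The first part of Lemma 3.3 shows that the output points are convex combinations of the stated size.

Fix $x\in\operatorname{conv}X$. Its coefficients in the basis $B$ obey $|\langle u_i,x\rangle|\le w_i$. Positions outside the blocks are light and unchanged, so their coefficients have absolute value at most $1.1$.

Consider the block of a heavy position $i$, and let $a$ be the vector of coefficients of $x$ in this block. Then
$$\sum_ta_tb'_t=\sum_j(M^{-1}a)_j\,y_j .$$
Here $|a_0|\le w_i\le n_i/15$ and $|a_t|\le1.1$ for $t\ge1$. By Lemma 3.3, the new coefficients have absolute value at most $25.1\cdot1.1+29.4/15<30$. ∎

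At the cost of more logarithmic factors, the constant $30$ can be reduced to $12$ (Appendix A.3). The linear dependence on $d$ cannot be improved, as the next proposition shows. Its proof is in Appendix A.4.

**Proposition 3.5.** *Fix $C\ge1$. Suppose a randomized algorithm finds a $C$-approximate barycentric spanner of every convex polytope with probability at least $2/3$. Then its worst-case expected number of oracle calls is at least $d/2$.*

## 4 Applications

Learning algorithms typically use a spanner by playing a uniformly random member of it. Playing each position with probability proportional to its load works equally well and requires no convexity.

**Corollary 4.1.** *For every compact spanning set $X$ and every $\varepsilon\in(0,1]$, one can find a basis $B$ and a distribution $p$ on $[d]$ with the following properties, using $O(\varepsilon^{-2}d\log^2d)$ expected calls. Below, $I\sim p$, $x\in X$, $\theta\in\mathbb R^d$, and $D=(1+2\varepsilon)d$.*

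1. *(Estimation.) The vector $\hat\theta=\langle\theta,b_I\rangle u_I/p_I$ obeys $\mathbb E\hat\theta=\theta$ and $|\langle\hat\theta,x\rangle|\le D\,|\langle\theta,b_I\rangle|$.*
2. *(Design.) The matrix $V=\mathbb E[b_Ib_I^\top]$ obeys $x^\top V^{-1}x\le D^2$.*
3. *(Coverage.) $|\langle\theta,x\rangle|\le D\,\mathbb E|\langle\theta,b_I\rangle|$.*
4. *(Repetitions.) Repeating some points of $B$ gives a list of at most $(1+\varepsilon)d$ points that represents every $x\in X$ with coefficients in $[-1-\varepsilon,1+\varepsilon]$.*

*Proof.* Apply Theorem 3.1 with $E=\varepsilon d$. Then $W=\sum_iw_i\le D$. Set $p_i=w_i/W$.

Part 1 follows from $\sum_i\langle\theta,b_i\rangle u_i=\theta$ and $|\langle u_i,x\rangle|/p_i\le W$. Parts 2 and 3 follow from
$$x^\top V^{-1}x=\sum_i\frac{\langle u_i,x\rangle^2}{p_i}\le W^2
\qquad\text{and}\qquad
|\langle\theta,x\rangle|\le\sum_iw_i|\langle\theta,b_i\rangle|.$$
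For part 4, list $b_i$ exactly $\lceil w_i/(1+\varepsilon)\rceil$ times and split its coefficient equally among the copies. The list has length at most $d+\mathrm{ex}_1(B)$. ∎

The uniform distribution on a $C$-approximate spanner gives parts 1–3 with $D=Cd$. Hence Corollary 4.1 with $\varepsilon=1/2$ can replace a $2$-approximate spanner wherever only these bounds are used. This reduces the cost from $O(d^2\log d)$ calls to $O(d\log^2d)$. One example is the approximate design computed for each context by the SpannerGreedy algorithm of [11].

The factor in part 3 cannot be smaller than $d$ in general, as $X=\{e_1,\dots,e_d\}$ shows.

## 5 Conclusion

Computing a constant-approximate barycentric spanner of a convex set takes $\tilde\Theta(d)$ linear optimization calls, for every constant $C\ge12$. Nearly linearly many calls also give the standard exploration guarantees of an exact spanner on every compact set, up to a factor arbitrarily close to $1$. Besides the two cases noted in Section 1.1, it remains open whether a deterministic algorithm can use a subquadratic number of calls.

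## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008. Preliminary version in STOC 2004.

[2] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete & Computational Geometry*, 1993.

[3] A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[5] V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[6] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.

[7] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *Journal of Machine Learning Research*, 2016.

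[8] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[9] Z. Mhammedi, A. Block, D. J. Foster and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.

[10] M. Tukan, L. Mualem and M. Feldman. Practical 0.385-approximation for submodular maximization subject to a cardinality constraint. arXiv:2405.13994, 2024.

[11] Y. Zhu, D. J. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

## Appendix A Deferred proofs

### A.1 Proof of Theorem 3.1

We begin with three lemmas, which are also used in Appendix A.2.

**Lemma A.1.** *Fix $G\subseteq[d]$ and $i\in G$. For independent uniform signs $\xi_j$, we have $h(\sum_{j\in G}\xi_ju_j)\ge w_i$ with probability at least $1/2$.*

*Proof.* Condition on $v=\sum_{j\in G\setminus\{i\}}\xi_ju_j$. The triangle inequality gives $h(v+u_i)+h(v-u_i)\ge2w_i$. ∎

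**Lemma A.2.** *Let $v_1,\dots,v_d\ge0$ obey $\sum_{i:v_i>1}v_i\ge\Delta$, where $0<\Delta\le d$. A random group $(k,G)$ contains an index $i$ with $v_i>k$ with probability at least $\Delta/(4d\Lambda)$.*

*Proof.* Let $H_k=\{i:v_i>k\}$. If $v_i>1$, the largest scale smaller than $v_i$ is at least $\min\{v_i,d\}/2$. Summing over the scales therefore gives $\sum_kk|H_k|\ge\Delta/2$.

Given $k$, the set $G$ meets $H_k$ with probability at least
$$1-e^{-k|H_k|/d}\ge\tfrac12\min\{1,k|H_k|/d\}.$$
Averaging over $k$ gives at least
$$\frac1{2\Lambda}\min\Big\{1,\sum_k\frac{k|H_k|}d\Big\}\ge\frac{\Delta}{4d\Lambda}.\qquad ∎$$

**Lemma A.3.** *Designate some bases as bad. Suppose a random step never decreases $\ln|\det B|$, and increases it by at least $\gamma$ in expectation whenever $B$ is bad. Let $N\ge d\ln d/\gamma$, and draw $T$ uniformly from $\{0,\dots,N-1\}$. Then the basis reached after $T$ steps from $B_0$ is bad with probability at most $1/2$.*

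*Proof.* Let $B_t$ be the basis after $t$ steps. By Lemma 2.1,
$$\gamma\sum_{t=0}^{N-1}\Pr[B_t\text{ is bad}]
\le\mathbb E\ln\frac{|\det B_N|}{|\det B_0|}
\le\frac{d\ln d}2 .$$
Dividing by $\gamma N$ proves the claim. ∎

*Proof of Theorem 3.1.* Suppose $\mathrm{ex}_1(B)>E$. Apply Lemma A.2 with $v_i=w_i/(1+\varepsilon)$ and $\Delta=E/2$, and then apply Lemma A.1. With probability at least $E/(16d\Lambda)$, a single step obtains a point $x$ with
$$\Big|\sum_{i\in G}\xi_i\langle u_i,x\rangle\Big|>(1+\varepsilon)k .$$
One of the $k$ terms then has absolute value greater than $1+\varepsilon$, so a swap occurs.

By (1), every swap increases $\ln|\det B|$ by at least $\ln(1+\varepsilon)\ge\varepsilon/2$. Thus
$$\mathrm{ex}_1(B)>E\quad\Longrightarrow\quad
\mathbb E[\text{gain of a single step}]\ge\frac{\varepsilon E}{32d\Lambda}. \tag{3}$$

By Lemma A.3, each execution of lines 2–4 returns with probability at least $1/2$. Each execution makes at most $N+d$ probes, which gives the stated bound. Line 4 ensures that the output is correct. ∎

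### A.2 Proof of Theorem 3.2

Set $m=64\Lambda$ and $L=48m\Lambda$. For a fixed group $(k,G)$, a *sample* is obtained by probing $\sum_{i\in G}\xi_iu_i$ with fresh uniform signs. We record the vector $z=(\langle u_i,x\rangle)_{i\in G}\in\mathbb R^k$ of the returned point $x$. Oracle answers are cached, so the samples are independent and identically distributed.

> **Block step**
>
> 1. Draw a random group $(k,G)$.
> 2. Choose a scale $r\le k$, picking each such $r$ with probability $1/(2r)$. With the remaining probability, end the step.
> 3. Form a $k\times mr$ matrix $A$ whose columns are independent samples.
> 4. If the mean square of the $r\times r$ minors of $A$ is at least $4^r$, find a minor of absolute value at least $2^r$. Replace the basis points indexed by its rows with the sampled points indexed by its columns.

A block step makes at most $m\Lambda/2$ probes in expectation. By (1), a replacement increases $\ln|\det B|$ by at least $r\ln2$.

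Line 4 takes polynomial time. By Cauchy–Binet, the sum of the squared minors is the $r$-th elementary symmetric function of the eigenvalues of $AA^\top$. While more than $r$ rows or columns remain, deleting a random one preserves the mean square in expectation. We can therefore delete rows and columns one at a time without decreasing it.

Let $\sigma_r(A)$ be the $r$-th largest singular value of $A$, and put $\beta_r=2e\sqrt{mk/r}$. The sum of the squared minors is at least $\sigma_r(A)^{2r}$, and their number is
$$\binom kr\binom{mr}r\le(e^2mk/r)^r .$$
Hence a replacement occurs whenever $\sigma_r(A)\ge\beta_r$.

**Lemma A.4.** *If $G$ contains a position of load greater than $L\sqrt k$, then some scale $r\le k$ obeys*
$$\Pr[\sigma_r(A)\ge\beta_r]\ge\frac1{16\Lambda},$$
*where $A$ consists of $mr$ independent samples.*

*Proof.* Suppose not. Let $z$ be a sample generated by signs $\xi$. We show that $z$ is usually close to low-dimensional subspaces that are independent of $\xi$. This will make $|\langle z,\xi\rangle|$ too small.

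**Approximating subspaces.** Fix a scale $r\le k$. Let $A'$ consist of $mr-1$ further independent samples, and let $A=[A',z]$. Let $F_r$ be the span of the top $r-1$ eigenvectors of $A'A'^\top$. This subspace is independent of $\xi$.

Put $\lambda=m\beta_r^2$, and define the leverage of a column $y$ of $A$ as $y^\top(AA^\top+\lambda I)^{-1}y$. On the event $\sigma_r(A)<\beta_r$, the leverages sum to
$$\sum_j\frac{\sigma_j(A)^2}{\sigma_j(A)^2+\lambda}\le(r-1)+\frac{mr}{m}\le2r .$$
This event is invariant under permutations of the columns. By exchangeability and Markov's inequality, the probability that it occurs while $z$ has leverage above $1/2$ is at most $4/m$. So, except with probability
$$\frac1{16\Lambda}+\frac4m=\frac1{8\Lambda},$$
we have $\sigma_r(A)<\beta_r$ and the leverage of $z$ is at most $1/2$.

In that case, the Sherman–Morrison formula gives $z^\top(A'A'^\top+\lambda I)^{-1}z\le1$. Since $A'A'^\top\preceq AA^\top$, all eigenvalues of $A'A'^\top$ on $F_r^\perp$ are at most $\beta_r^2$. Therefore
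$$\operatorname{dist}(z,F_r)\le\sqrt{\beta_r^2+\lambda}\le8m\sqrt{k/r}. \tag{4}$$
By a union bound, (4) holds for all scales $r\le k$ with probability at least $7/8$.

**Summing over the scales.** Let $V_r$ be the sum of the subspaces $F_{r'}$ over the scales $r'\le r$, and let $V_{2k}=\mathbb R^k$. Note that $V_1=\{0\}$.

Let $\Pi_r$ be the orthogonal projection onto $V_{2r}\cap V_r^\perp$. These projections sum to the identity and are independent of $\xi$. Since $\Pi_r$ has rank at most $2r$, we have $\mathbb E\|\Pi_r\xi\|_2\le\sqrt{2r}$. Also, $\|\Pi_rz\|_2\le\operatorname{dist}(z,F_r)$.

Whenever (4) holds for all scales,
$$|\langle z,\xi\rangle|\le Y:=\sum_r8m\sqrt{k/r}\,\|\Pi_r\xi\|_2 .$$
We have $\mathbb EY\le12m\Lambda\sqrt k=L\sqrt k/4$. Markov's inequality now shows that $|\langle z,\xi\rangle|\le L\sqrt k$ with probability at least $7/8-1/4=5/8$.

However, $|\langle z,\xi\rangle|=h(\sum_{i\in G}\xi_iu_i)$. By Lemma A.1, this exceeds $L\sqrt k$ with probability at least $1/2$, a contradiction. ∎

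*Proof of Theorem 3.2.* Modify Algorithm 1 so that each step is a single step or a block step with equal probability, and so that line 4 tests $\mathrm{ex}_2(B)\le E$. Suppose $\mathrm{ex}_2(B)>E$. There are two cases.

**Heavy positions of load at most $L$ contribute more than $E/2$.** Then $\mathrm{ex}_1(B)>E/(2L)$. By (3), a single step has expected gain at least $\varepsilon E/(64d\Lambda L)$.

**Positions of load greater than $L$ contribute more than $E/2$.** Apply Lemma A.2 with $v_i=w_i^2/L^2$ and $\Delta=E/(2L^2)$. The random group satisfies the hypothesis of Lemma A.4 with probability at least $E/(8d\Lambda L^2)$. Given such a group, a block step has expected gain at least
$$\frac1{2r}\cdot\frac1{16\Lambda}\cdot r\ln2\ge\frac1{50\Lambda}.$$

Since $L=O(\Lambda^2)$, the expected gain is $\Omega(\varepsilon E/(d\Lambda^6))$ in both cases. Lemma A.3 applies with $N=O(d^2\Lambda^7/(\varepsilon E))$. Each step costs $O(\Lambda^2)$ expected probes, and the attempts are independent. Wald's identity then bounds the expected number of calls by $O(d^2\Lambda^9/(\varepsilon E))$.

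For the last assertion, take $\varepsilon=1$ and $E=\min\{C^2,d\}$. Light positions have load at most $2\le C$, and heavy positions have load at most $\sqrt E\le C$. ∎

### A.3 A smaller constant

In the proof of Lemma 3.3, change row $0$ of $M'$ to equal $1/50$ on the core of the root and $0$ elsewhere. The column sums are now at most $R+1/50$, and row $0$ gives $\tau_{\rm root}=50a_0/2^s$. By (2),
$$\|M^{-1}a\|_\infty\le\Big(R+\frac1{50}\Big)\Big(R\beta+\frac{50|a_0|}{2^s}\Big).$$

Apply Theorem 3.2 with $\varepsilon=1/100$ and $E=d/5000^2$. For each heavy position $i$, use the smallest $s$ with $2^s\ge2500w_i$. Its block has size $3^s\le4^s\le(5000w_i)^2$, so the blocks fit within the $d$ positions.

The proof of Theorem 3.4 now bounds all coefficients by $(R+0.02)(1.01R+0.02)<12$. The expected number of calls is $\tilde O(d)$.

### A.4 Proof of Proposition 3.5

Let $\kappa_1,\dots,\kappa_d$ be independent, with $\Pr[\kappa_i=t]=\frac1{10}(\frac9{10})^t$ for integers $t\ge0$. Set
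$$\lambda_i=(2Cd)^{-\kappa_i},\qquad X=\operatorname{conv}\{0,\lambda_1e_1,\dots,\lambda_de_d\}.$$
The oracle returns the first optimal vertex in this list.

In any $C$-approximate spanner of $X$, the largest $i$-th coordinate lies in $[\lambda_i/(Cd),\lambda_i]$. These intervals are disjoint for different values of $\kappa_i$. A correct output therefore determines every $\kappa_i$.

Fix the algorithm's randomness and a complete transcript with fewer than $d$ calls. Some vertex $\lambda_ie_i$ was never returned. The only condition that the transcript imposes on $\kappa_i$ is a lower bound. Since the geometric distribution is memoryless, every value of $\kappa_i$ has conditional probability at most $1/10$.

Hence the probability of succeeding with fewer than $d$ calls is at most $1/10$. The algorithm must make at least $d$ calls with probability at least $2/3-1/10>1/2$. ∎
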